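# A Sharp Noise Threshold for Learning the Intrinsic Dimension of Data with Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a two-layer convolutional neural network (CNN) trained by gradient descent on $n$ images made of $2K$ object patterns and Gaussian background patches. Zhang, Gao, Zou and Cao (2025) proved that the stable rank of its filters is close to $2K$ when the background patches have norm $\tilde O(n^{1/q})$, where $q$ is the order of the activation at the origin. We determine the critical noise level, including its leading constant. Below it, the CNN recovers the clean subspace and its dimension, and keeps them for a stretched-exponential number of iterations. This requires the patch dimension to be only linear in $n$, rather than quartic in both $n$ and the width. Just above the critical level, in the high-dimensional regime of the earlier work, the clean subspace carries a vanishing share of the weights. Contrary to the phase diagram proposed there, the stable rank stays bounded, because a single filter memorizes a constant fraction of the training set.

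## 1 Introduction

Trained neural networks often have weight matrices of low effective rank. It is natural to ask whether this rank measures the structure in the data, and how much noise the measurement tolerates.

Zhang et al. (2025) studied this question for a two-layer CNN with $2m$ filters and patches in $\mathbb R^d$. They assumed $d=\tilde\Omega(m^4\vee n^4)$ and background patches of norm $R\le\tilde O(n^{1/q})$. They showed that at polynomial times the stable rank of the filters is within $O(1/\log T)$ of the clean dimension $2K$. Their Figure 2 also shows a third region of larger noise, in which the stable rank of the filters is said to explode. Their theorem does not cover that region.

We locate the boundary and analyze both sides of it. If $\bar s$ is the mean number of object patches in an image, the critical level $R_c$ is given by

$$R_c^{\,q}=\frac{\bar s\,n}{2K}\left(\frac{\log m}{\log (mn)}\right)^{(q-2)/2}.\tag{1}$$

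Our finding can be summarized as follows.

*The filters have low stable rank on both sides of $R_c$. What changes at $R_c$ is the subspace they represent.*

The contributions of this paper are the following.

- **Recovery up to the threshold.** For $R\le(1-\epsilon)R_c$ and $d\ge Cn$, the stable rank is close to $2K$ for a stretched-exponential time, and the training and test losses have matching upper and lower bounds. Under a smaller noise bound, the same holds down to polylogarithmic $d$ (Theorem 3.2).
- **Failure beyond the threshold.** For $(1+\epsilon)R_c\le R\ll\sqrt n$ and $d\ge m^4\vee n^4$, the filter matrix is asymptotically orthogonal to the clean subspace. Its stable rank is bounded independently of $K$ (Theorem 4.1).
- **A limit on the training time.** Even for small noise, the stable rank eventually moves from $2K$ to $4K/(K+1)$ (Proposition 3.3).

**Notation.** The quantities $K,P,q,\kappa$ and the law of $|\mathcal S|$, all defined below, are fixed. Positive constants $c,C$, and those in $O(\cdot)$ and $\Theta(\cdot)$, may depend on them and on the fixed parameters $\epsilon,\nu$ of the theorems. Constants $c_P,C_P$ depend only on $P$. Tildes hide logarithmic factors. We write $\|\cdot\|$ for the Euclidean or operator norm, and $z_+=z\vee0$.

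## 2 Problem setup

We use the model of Zhang et al. (2025). The stable rank of a matrix is $\operatorname{sr}(A)=\|A\|_F^2/\|A\|^2$.

**Definition 2.1.** Let $\mu_1,\dots,\mu_{2K}\in\mathbb R^d$ be orthonormal. Half of them have label $y(k)=+1$ and half have label $y(k)=-1$. Let $\Pi$ be the projection onto their span and $\Pi^\perp=I-\Pi$. An example $(X,y)\sim\mathcal D$, with $X=[x^{(1)},\dots,x^{(P)}]$, is drawn as follows.

1. The label $y$ is a uniform sign.
2. A random nonempty set $\mathcal S\subsetneq[P]$ is drawn, whose size is independent of $y$.
3. The patches are then drawn independently. Those in $\mathcal S$ are uniform on $\{\mu_k:y(k)=y\}$. The others have law $N(0,\sigma_{\rm noise}^2\Pi^\perp)$, with $\sigma_{\rm noise}>0$.

Let $\bar s=\mathbb E|\mathcal S|$, and let $\underline s$ be the smallest value that $|\mathcal S|$ takes with positive probability.

**Two-layer CNNs.** The filters $w_{j,r}$, for $j\in\{\pm1\}$ and $r\in[m]$, are the rows of $W\in\mathbb R^{2m\times d}$. The network is $f=F_{+1}-F_{-1}$, where

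$$F_j(W,X)=\frac1m\sum_{r=1}^m\sum_{l=1}^P\sigma(\langle w_{j,r},x^{(l)}\rangle).$$

The activation is the Huberized ReLU, given by $\sigma(0)=0$ and $\sigma'(z)=1\wedge(z_+/\kappa)^{q-1}$, with $q\ge3$ and $\kappa>0$.

**Training algorithm.** Let $\ell(z)=\log(1+e^{-z})$. For $n$ independent examples, set

$$L_S(W)=\frac1n\sum_{i=1}^n\ell(y_if(W,X_i)),\qquad L_{\mathcal D}(W)=\mathbb E\,\ell(yf(W,X)).$$

Gradient descent is $W^{t+1}=W^t-\eta\nabla L_S(W^t)$, started from independent $N(0,\sigma_0^2)$ entries.

Throughout, we write

$$p=q-2,\quad D=d-2K,\quad R=\sigma_{\rm noise}\sqrt D,\quad L=\log(mn),\quad \hat t=\frac{\eta t}{m^2}.$$

The time scale $T_*$ on which the objects are learned is defined by

$$H(x)=\frac{\kappa^{q-1}}{p\,x^p},\qquad H_0=H\big(\sigma_0\sqrt{2\log m}\big),\qquad \tau_*=\frac{2KH_0}{\bar s},\qquad T_*=\frac{2m\tau_*}{\eta}.$$

## 3 Stable rank of CNNs below the threshold

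**Condition 3.1.** For a sufficiently large constant $C_0$:

1. $m\ge C_0$ and $n\wedge d\ge C_0L^2$.
2. $\eta\le1$.
3. $\sigma_0\le d^{-1/2}(1\wedge R^{-1})$.

The last item is the small-initialization assumption of Zhang et al. (2025). The first item replaces their requirement $d=\tilde\Omega(m^4\vee n^4)$.

**Theorem 3.2.** Fix $\epsilon\in(0,1)$. There are constants $c,C$ for which the following holds. Assume Condition 3.1, let $\delta\in[1/m,1]$, and suppose that either

- (a) $R^q\le c\,(n\wedge d)(\log m/L)^{p/2}$, or
- (b) $d\ge Cn$ and $R\le(1-\epsilon)R_c$.

Consider all $T$ such that

$$T\ge CT_*,\qquad \hat T\ge\hat T_*^{\,\underline s},\qquad \log(\eta T)\le\frac{c\,\delta}{m\,\sigma_0^{p}\,(\log m)^{q/2}}.\tag{2}$$

With probability at least $1-C\delta$ in case (a), and at least $1-C\delta-Cm^{-c}$ in case (b), the following hold for all these $T$ simultaneously.

1. There is a matrix $W^*$, independent of $T$, whose nonzero rows are $\mu_1,\dots,\mu_{2K}$, each occurring once, such that
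$$\Big\|W^T-\frac{m\log\hat T}{\underline s}\,W^*\Big\|_F\le Cm,\qquad \big|\operatorname{sr}(W^T)-2K\big|\le\frac{C}{\log\hat T}.$$
2. The training loss is $L_S(W^T)=\Theta\big(m^2/(\eta T)\big)$.
3. The test loss is $L_{\mathcal D}(W^T)=\Theta\big(m^2/(\eta T)\big)$.

The proof in Zhang et al. (2025) uses $\mathbb P(|\mathcal S|=1)>0$. In that case $\underline s=1$ and the middle requirement in (2) is redundant. Their assumptions also give $\sigma_0\le m^{-2}/\mathrm{polylog}$. Case (a) with $\delta=1/m$ therefore recovers their main theorem, since $\log\hat T$ and $\log T$ then have the same order when $1/\eta$ is polynomially bounded.

Theorem 3.2 goes further in four ways. It reaches the critical noise level, it allows $d$ to be far smaller, it extends the time horizon, and it determines the order of the test loss with no additive remainder.

Some upper limit on $T$ is necessary when $K\ge2$. The next result shows that the power of $\sigma_0$ in (2) is the correct one.

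**Proposition 3.3.** Consider a sequence of instances satisfying Condition 3.1 with $m\to\infty$. Let $\log(\eta T)=x\sigma_0^{-p}$, where $x\to\infty$ and $xR^qL^{p/2}=o(n\wedge d)$. Then $\operatorname{sr}(W^T)\to4K/(K+1)$ in probability.

## 4 CNNs lose the clean-data subspace above the threshold

We now show that $R_c$ cannot be increased by any constant factor, even in the high-dimensional regime of Zhang et al. (2025). Put $\Lambda=\log(1/\sigma_0)$.

**Theorem 4.1.** Fix $\epsilon>0$ and $\nu\ge q$. Consider a sequence of instances with $n\to\infty$ that satisfy Condition 3.1 and

$$d\ge m^4\vee n^4,\qquad m\wedge n\ge\Lambda^7,\qquad \eta R^2\le1,\qquad (1+\epsilon)R_c\le R\le\sqrt d.$$

With probability $1-o(1)$, for all $T_*\le T\le\eta^{-1}\sigma_0^{-\nu}$,

$$\frac{\|W^T\Pi\|_F^2}{\|W^T\|^2}\le\frac{CR^2}{n},\qquad \operatorname{sr}(W^T)\le C_P\nu^2+\min\Big\{2K,\frac{CR^2}{n}\Big\}.$$

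Since $R_c=O(n^{1/3})$, the range $(1+\epsilon)R_c\le R\ll\sqrt n$ is polynomially wide. In this range the share $\|W^T\Pi\|_F^2/\|W^T\|_F^2$ of the clean subspace tends to $0$. For $R\le(1-\epsilon)R_c$ it tends to $1$ by Theorem 3.2. In this sense the threshold (1) is sharp for every $K$.

In the same range, the stable rank is at most $C_P\nu^2+o(1)$, so for large $K$ it *underestimates* the intrinsic dimension. It remains bounded all the way to $R=\sqrt d$. The explosion depicted in Figure 2 of Zhang et al. (2025) therefore does not occur under these assumptions.

## 5 Overview of proof technique

We state four lemmas and derive the two theorems from them. The lemmas are proved in the appendix.

Let $\psi(z)=1/(1+e^z)$ and $g_i^t=\psi(y_if(W^t,X_i))$. List the training noise patches as $\xi_1,\dots,\xi_N$, where $n\le N\le Pn$, and let $i(a)$ be the example containing $\xi_a$. Identify the range of $\Pi^\perp$ with $\mathbb R^D$. Then $e_a=\xi_a/R\sim N(0,I_D/D)$, and we set $E=[e_1,\dots,e_N]$.

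The *type* $\alpha_i\in\mathbb Z_{\ge0}^{2K}$ of example $i$ counts the occurrences of each $\mu_k$. There are finitely many possible types $\alpha$, with fixed probabilities $\pi_\alpha>0$. Define

$$u_{r,k}^t=\langle w^t_{y(k),r},\mu_k\rangle,\qquad U_k^t=\max_ru^t_{r,k},\qquad A_k^t=\frac1m\sum_r\sigma(u^t_{r,k}),$$

$$G_k^t=\frac1n\sum_i\alpha_i(k)g_i^t,\qquad \Theta_k(t)=\frac\eta m\sum_{t'<t}G_k^{t'}.$$

By orthogonality,

$$u_{r,k}^{t+1}=u_{r,k}^t+\frac\eta mG_k^t\,\sigma'(u_{r,k}^t).\tag{3}$$

This update preserves the order of the filters, so one index $r_k$ attains $U_k^t$ at all times. Negative values of $u_{r,k}$ never move.

The coordinates $\langle w_{-y(k),r},\mu_k\rangle$ obey (3) with a minus sign. Since $\sigma'(z)\le z_+/\kappa$ and $\eta P/m\le\kappa$, their absolute values never increase.

### 5.1 Proof of Theorem 3.2

Set $B=5$ in case (a) and $B=1+(2/\epsilon)^{1/p}$ in case (b). Call step $t$ *quiet* if

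$$\langle w_{j,r}^t,\xi_a\rangle\le B\sigma_0R\sqrt{2L}\quad\text{for all }j,r,a.$$

At a quiet step, $g_i^t$ is very close to $\gamma^t_{\alpha_i}$, where $\gamma_\alpha^t=\psi(\langle\alpha,A^t\rangle)$. We measure the progress of training by the effective time

$$\tau(t)=\frac\eta m\sum_{t'<t}\max_\alpha\gamma_\alpha^{t'}.$$

**Effective time nearly stops once the objects are learned.**

**Lemma 5.1.** Under the assumptions of Theorem 3.2, and with the probability stated there, the following holds for every $T$ satisfying (2). If $t_0\le T$ and all steps before $t_0$ are quiet, then $\tau(t_0)\le C\tau_*$ in case (a), and $\tau(t_0)\le(1+\epsilon)\tau_*$ in case (b). If all steps before $T$ are quiet, then

$$U_k^T=\frac{m\log\hat T}{\underline s}+O(m),\qquad |u_{r,k}^T|\le\kappa\quad(r\ne r_k).$$

Moreover, the $r_k$ are distinct and $|\langle w^T_{-y(k),r},\mu_k\rangle|\le1$.

**Noise needs a definite amount of effective time to grow.** Put

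$$\lambda=\frac{R^q(\sigma_0\sqrt{2L})^p}{n\kappa^{q-1}}=\frac{(R/R_c)^q}{p\,\tau_*},\qquad \chi=1+\frac nD.$$

**Lemma 5.2.** Assume Condition 3.1. In case (a), let $S=c_1/\chi$ for a small constant $c_1$. In case (b), assume $d\ge Cn$ and let $S=(1-\epsilon)/p$. The only further assumption on $R$ is $\lambda\tau_*\le S$.

With probability at least $1-C/m$ in case (a), and $1-Cm^{-c}$ in case (b), the following holds for every $t\ge0$. If all steps before $t$ are quiet and $\lambda\tau(t)\le S$, then step $t$ is quiet and $\max_{j,r}\|\Pi^\perp w^t_{j,r}\|\le C\sigma_0\sqrt d$.

This lemma is where the assumption of very large dimension is removed. Its proof leaves out one noise patch at a time, uniformly over all possible histories of the weights $\gamma_\alpha^t$.

*Proof of Theorem 3.2.* Suppose that all steps before some $t_0\le T$ are quiet. In case (a), Lemma 5.1 gives $\lambda\tau(t_0)\le C(R/R_c)^q\le c_1/\chi$, provided the constant $c$ in the theorem is small. In case (b), it gives

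$$\lambda\tau(t_0)\le(1+\epsilon)(1-\epsilon)^q/p\le S.$$

In both cases we also have $\lambda\tau_*\le S$. By Lemma 5.2, step $t_0$ is quiet. By induction, all steps up to $T$ are quiet.

Let $W^*$ have $\mu_k$ in row $(y(k),r_k)$ and zeros elsewhere. The two lemmas and $\sigma_0\sqrt d\le1$ give the Frobenius bound. With $a_T=m\log\hat T/\underline s$, it follows that

$$\|W^T\|_F=\sqrt{2K}\,a_T+O(m),\qquad \|W^T\|=a_T+O(m).$$

Since $\hat T$ exceeds a large constant (see (7) below), the bound on the stable rank follows.

The margin of example $i$ is $(|\mathcal S_i|/\underline s)\log\hat T+O(1)$. A constant fraction of the examples have $|\mathcal S_i|=\underline s$. Hence $L_S(W^T)=\Theta(1/\hat T)$.

A fresh example has margin $(|\mathcal S|/\underline s)\log\hat T+O(1)+\Xi$, where

$$|\Xi|\le\frac1m\sum_{j,r}\sum_{l\notin\mathcal S}|\langle w_{j,r}^T,x^{(l)}\rangle|.$$

There are at most $2mP$ inner products here. Each is centered Gaussian with standard deviation at most $C\sigma_{\rm noise}\sigma_0\sqrt d\le C$. Jensen's inequality gives $\mathbb E[e^{|\Xi|}\mid\mathcal S]\le C$.

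The upper bound on the test loss now follows from $\ell(z)\le e^{-z}$. The lower bound follows because $|\mathcal S|=\underline s$ and $|\Xi|\le C$ hold together with constant probability. ∎

### 5.2 Proof of Theorem 4.1

We use the signal-noise decomposition of Cao et al. (2022). Write $z^t_{j,r,a}=\langle w^t_{j,r},\xi_a\rangle$ and $b=\eta R^2/(nm)$. Then $\Pi^\perp w_{j,r}^t=\Pi^\perp w^0_{j,r}+E\rho_{j,r}^t/R$, where $\rho^0_{j,r}=0$ and

$$\rho_{j,r,a}^{t+1}=\rho^t_{j,r,a}+b\,jy_{i(a)}\,g^t_{i(a)}\,\sigma'(z^t_{j,r,a}).\tag{4}$$

Each $|\rho_{j,r,a}^t|$ is nondecreasing in $t$.

**The loss limits the total amount of memorization.**

**Lemma 5.3.** Under the assumptions of Theorem 4.1, with probability $1-o(1)$, for all $t\le\eta^{-1}\sigma_0^{-\nu}$,

$$\Big(\sum_{j,r}\|\rho_{j,r}^t\|^2\Big)^{1/2}\le C_P\nu\sqrt n\,m\Lambda,\qquad \|W^t\Pi\|_F\le Cm\Lambda.$$

**The first memorized patch starts a cascade.** Once a filter has grown along one noise patch, its accidental correlations with other patches exceed all correlations present at initialization. It then captures many examples before any other filter has grown.

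**Lemma 5.4.** Under the assumptions of Theorem 4.1, with probability $1-o(1)$, there are a filter $(j^*,r^*)$ and a time $t_2\le T_*$ such that at least $c_Pn$ examples $i$ satisfy

$$\sum_{a:\,i(a)=i}\rho^{t_2}_{j^*,r^*,a}\ge m\Lambda/5.$$

*Proof of Theorem 4.1.* With probability $1-o(1)$, the singular values of $E$ lie in $[1/2,2]$, and $\|W^0\|_F\le2\sigma_0\sqrt{md}\le2\sqrt m/R$. Lemma 5.4 and the monotonicity in (4) give, for $T\ge T_*$,

$$\|W^T\|\ge\|\Pi^\perp w^T_{j^*,r^*}\|\ge c_P\sqrt n\,m\Lambda/R.$$

Lemma 5.3 gives $\|W^T\Pi^\perp\|_F\le C_P\nu\sqrt n\,m\Lambda/R$ and $\|W^T\Pi\|_F\le Cm\Lambda$. Also $\|W^T\Pi\|_F^2\le2K\|W^T\|^2$, because $\Pi$ has rank $2K$. Both claims follow from $\|W^T\|_F^2=\|W^T\Pi\|_F^2+\|W^T\Pi^\perp\|_F^2$. ∎

## 6 Conclusions and future work

We have identified the noise level at which a two-layer CNN stops representing the clean subspace. A small stable rank occurs on both sides of this level, so it does not by itself show that the intrinsic dimension has been learned.

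Three questions remain open. Our converse assumes $d\ge m^4\vee n^4$, and we do not claim that the noise bound in Theorem 3.2(a) is optimal when $d\ll n$. Above the threshold we bound the stable rank but do not find its limit. Finally, our analysis keeps $K$ and $P$ fixed.

## A Additional related works

**Rank of trained networks.** Frei et al. (2023) and Kou, Chen and Gu (2023) bound the stable rank of fully connected networks trained on nearly orthogonal data. Boursier et al. (2022) and Town et al. (2026) analyze ReLU networks with small initialization on exactly orthogonal inputs. The cascade in Lemma 5.4 is instead driven by departures from orthogonality. Xiang and Chakraborty (2026) prove alignment and convergence for ReLU CNNs whose signal patches lie in two narrow cones.

**Signal learning and noise memorization.** The closest converse to ours is due to Cao et al. (2022). For $\mathrm{ReLU}^q$ networks with one signal direction, they locate a transition in the test loss at $R^q\approx n$, up to polylogarithmic factors. Their initialization is bounded below so that interactions between noise patches are negligible, which excludes the regime of Theorem 4.1.

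**Techniques.** Selection of filters by their initial correlations appears in Allen-Zhu and Li (2023). The picture of one filter per object pattern, growing logarithmically, is that of Zhang et al. (2025). Leave-one-out analysis of gradient descent follows Ma et al. (2020). The reduction to nearly sparse vectors in Lemma 5.4 is in the spirit of Rudelson and Vershynin (2008).

## B Proofs for Section 5.1

We use the increasing potential

$$\Psi(u)=\begin{cases}-H(u),&0<u\le\kappa,\\ u-\kappa-\kappa/p,&u\ge\kappa.\end{cases}$$

It satisfies $\Psi'=1/\sigma'$ and $\Psi(u)\le u$. We also use $|(\log\psi)'|\le1$, and $e^{-z}/2\le\psi(z)\le e^{-z}$ for $z\ge0$.

### B.1 Proof of Lemma 5.1

Let $\epsilon_1=1/4$ in case (a). In case (b), let $\epsilon_1$ be a small constant to be chosen. Constants that multiply $\epsilon_1$ below do not depend on it.

By Hoeffding's inequality, Gaussian tail bounds and Lemma E.2, the following hold with probability $1-C\delta$.

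- **(G1)** Each type occurs $(1\pm\epsilon_1)n\pi_\alpha$ times.
- **(G2)** All $|\langle w^0_{j,r},\mu_k\rangle|\le2\sigma_0\sqrt{\log m}$, and $U_k^0\ge(1-\epsilon_1)\sigma_0\sqrt{2\log m}$.
- **(G3)** The $r_k$ are distinct, and $u^0_{r,k}\le U_k^0-\delta\sigma_0/\sqrt{\log m}$ for $r\ne r_k$.

In case (b) we also require $U_k^0\le(1+\epsilon_1)\sigma_0\sqrt{2\log m}$. This fails with probability at most $Cm^{-2\epsilon_1}$. All statements below concern the trajectory up to time $t_0$.

**Step 1: basic estimates.** At a quiet step, the bound $\sigma(z)\le Cz_+^q$ and Condition 3.1 give

$$|\log(g_i^t/\gamma^t_{\alpha_i})|\le\Delta:=C(L/d)^{q/2}\le\epsilon_1.\tag{5}$$

Thus $G_k=e^{O(\epsilon_1)}\sum_\alpha\pi_\alpha\alpha(k)\gamma_\alpha$. Note that $\sum_\alpha\pi_\alpha\alpha(k)=\bar s/(2K)$.

The type consisting of $\underline s$ copies of $\mu_k$ has positive probability, and every type has at least $\underline s$ patches. Therefore

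$$ce^{-\underline sA_k}\le G_k\le Ce^{-A_k-(\underline s-1)\min_lA_l},\qquad \max_\alpha\gamma_\alpha\le C\sum_kG_k.\tag{6}$$

Since $0\le A_k^{t+1}-A_k^t\le(\eta/m)G_k^t$, the quantity $e^{A_k}$ increases by at most $C\eta/m$ per step. Hence $e^{A_k^t}\le C(1+\eta t)$.

**Step 2: the escape time.** Let $T_1$ be the first time at which $\min_kU_k\ge\kappa$, or $t_0$ if this has not happened earlier. While $U_k^t<\kappa$, we have $A_k^t\le\kappa$, so $G_k^t\ge c$. Lemma E.1 and (G2) also give

$$\Theta_k(t)\le(1+C/m)H(U_k^0)\le(1+C\epsilon_1)H_0.$$

Consequently $T_1\le CT_*$. So far we have used neither (2) nor (G3).

In case (b) we can be more precise. Since $\gamma_\alpha\le1/2$,

$$\Theta_k(t)\le(1+C\epsilon_1)H_0\,t/T_*.$$

Also $H(U_k^0)\ge(1-C\epsilon_1)H_0$. Let $T_-=\lfloor(1-C'\epsilon_1)T_*\rfloor$ with $C'$ large. For $t\le T_-$, Lemma E.1 gives $\Psi(U_k^t)\le-\epsilon_1H_0$, and so

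$$A_k^t\le U_k^t\le\epsilon_1^{-1/p}\sigma_0\sqrt{2\log m}\le\epsilon_1.$$

During this period all $\gamma_\alpha\ge(1-C\epsilon_1)/2$. If $T_1>T_-$, it follows that $\Theta_k(T_-)\ge(1-C\epsilon_1)H_0$. Before $U_k$ reaches $\kappa$, the sum $\Theta_k$ can therefore increase by at most another $C\epsilon_1H_0$, and it increases by at least $c\eta/m$ per step. Hence $T_1\le(1+C\epsilon_1)T_*$.

**Step 3: effective time.** We have $\eta T\ge\eta T_*\ge1/\sigma_0$. Condition (2) gives

$$m\le m\log(\eta T)\le c_2\,\delta\tau_*/\log m,\qquad \hat T_*=2\tau_*/m\ge1,\tag{7}$$

where $c_2$ can be made as small as we wish. By Step 1, $U_k^t\le mA_k^t+\kappa\le Cm\log(\eta T)$.

After time $T_1$, the increment of $U_k$ equals $(\eta/m)G_k$. By (6),

$$\tau(t_0)\le\frac{\eta T_1}{2m}+C\sum_kU_k^{t_0}\le\Big(\frac{T_1}{T_*}+Cc_2\Big)\tau_*.$$

This proves the bound in case (a). Taking $\epsilon_1$ and $c_2$ small proves it in case (b).

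**Step 4: the other filters.** Now take $t_0=T$. For $r\ne r_k$ with $u^0_{r,k}>0$, (G2) and (G3) imply

$$\Psi(U_k^0)-\Psi(u^0_{r,k})\ge\frac{U_k^0-u^0_{r,k}}{\sigma'(U_k^0)}\ge\frac{c\,\delta\tau_*}{\log m}.$$

Apply the upper bound of Lemma E.1 to $u_{r,k}$ and its lower bound to $U_k$. Together with (7), this gives

$$\Psi(u^t_{r,k})\le-\frac{c\,\delta\tau_*}{\log m}+U_k^t+C\log\frac{U_k^t}{U_k^0}\le-\frac{c\,\delta\tau_*}{\log m}+Cm\log(\eta T)\le-\frac\kappa p.$$

Thus $|u^t_{r,k}|\le\kappa$ for all $r\ne r_k$. In particular $A_k^t=a_k^t+O(1)$, where $a_k^t=U_k^t/m$.

**Step 5: the growth rate.** The increment of $a_k$ is at most $(\eta/m^2)G_k$, with equality after $T_1$. By the lower bound in (6), $e^{\underline sa_k}$ increases by at least $c\eta/m^2$ per step after $T_1$. Hence

$$e^{\underline sa_k^t}\ge1+c(\hat t-\hat T_1)_+.$$

Inserting this into the upper bound in (6) and summing gives

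$$e^{a_k^T}\le C+\frac{C\eta}{m^2}\sum_{t<T}\big(1+c(\hat t-\hat T_1)_+\big)^{-1+1/\underline s}\le C\big(1+\hat T_1+\hat T^{1/\underline s}\big).$$

By (2), $\hat T\ge2\hat T_1$ and $\hat T_1\le C\hat T^{1/\underline s}$. Therefore $a_k^T=\log\hat T/\underline s+O(1)$. ∎

### B.2 Proof of Lemma 5.2

Condition on the types. In both cases $S\chi\le2$. The constants $C$ below may depend on $B$, but not on $c_1$ or on $d/n$.

Fix a filter $(j,r)$ and put

$$v^t=\frac{\Pi^\perp w^t_{j,r}}{\sigma_0\sqrt{2L}},\qquad \varphi(z)=(z_+\wedge B)^{q-1},\qquad V_\alpha(v)=\sum_{a:\,\alpha_{i(a)}=\alpha}jy_{i(a)}\,\varphi(\langle v,e_a\rangle)\,e_a.$$

Since $B\sigma_0R\sqrt{2L}\le\kappa$, the update at a quiet step is

$$v^{t+1}=v^t+\frac{\eta\lambda}m\sum_ajy_{i(a)}\,g^t_{i(a)}\,\varphi(\langle v^t,e_a\rangle)\,e_a.\tag{8}$$

Let $\epsilon_2$ be a small constant, and let $E_{-a}$ be $E$ without column $a$. By Gaussian concentration, outside an event of probability $Cmn\,e^{-c(n\wedge D)}\le1/m$, all filters and patches satisfy

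$$\|E\|^2\le C\chi,\qquad \|e_a\|^2\le1+\epsilon_2,\qquad \|E_{-a}^\top e_a\|\le C\sqrt{n/D},$$

$$\|v^0\|\le\sqrt{D/L},\qquad \|E^\top v^0\|\le C\sqrt{n/L}.$$

A union bound gives $\langle v^0,e_a\rangle\le2$ for all filters and patches, except with probability $C/m$. In case (b) we use instead the bound $\langle v^0,e_a\rangle\le1+\epsilon_2$, which fails with probability at most $C(mn)^{-\epsilon_2}$.

**Step 1: controlled flows.** A *control* is a family $\omega=(\omega_\alpha)$ of measurable functions $[0,S]\to[0,1]$. Let $v_\omega$ solve

$$\dot v=\sum_\alpha\omega_\alpha(s)V_\alpha(v),\qquad v(0)=v^0.$$

Each $V_\alpha$ is $C\chi$-Lipschitz and satisfies $\|V_\alpha(v)\|\le C\sqrt\chi\,\|E^\top v\|$. Grönwall's inequality gives $\|E^\top v_\omega(s)\|\le C\|E^\top v^0\|$. Hence

$$\|V_\alpha(v_\omega(s))\|\le M:=C\sqrt{\chi n/L}.$$

Equip the controls with the pseudometric

$$\operatorname{dist}(\omega,\omega')=\max_\alpha\sup_{s\le S}\Big|\int_0^s(\omega_\alpha-\omega'_\alpha)\Big|.$$

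The map $s\mapsto V_\alpha(v_{\omega'}(s))$ is bounded by $M$ and is $C\chi M$-Lipschitz. Integration by parts therefore bounds $\|\int_0^s(\omega_\alpha-\omega'_\alpha)V_\alpha(v_{\omega'})\|$ by $CM\operatorname{dist}(\omega,\omega')$. Another application of Grönwall's inequality gives

$$\|v_\omega(s)-v_{\omega'}(s)\|\le CM\operatorname{dist}(\omega,\omega').\tag{9}$$

**Step 2: leaving out one patch.** Let $v_\omega^{(a)}$ be the flow with patch $a$ deleted. Step 1 applies to it using only the bounds on $\|E_{-a}\|$ and $\|E_{-a}^\top v^0\|$. Condition on $E_{-a}$ and $v^0$ satisfying these two bounds. Then

$$\omega\mapsto\langle e_a,\,v_\omega^{(a)}(S)-v^0\rangle$$

is a centered Gaussian process that vanishes at $\omega=0$. By (9), its increments have standard deviation at most $CMD^{-1/2}\operatorname{dist}(\omega,\omega')$.

The primitives of controls are $1$-Lipschitz functions on $[0,S]$ that vanish at zero. The space of controls thus has diameter at most $S$. Its covering number at radius $\varrho\le S$ is at most $\exp(CS/\varrho)$, so its entropy integral is at most $CS$.

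Apply Lemma E.4(ii) with $x=2\sqrt L$, and take a union bound over filters and patches. Except with probability $C/m$,

$$\sup_{\omega,\,s\le S}|\langle e_a,v_\omega^{(a)}(s)-v^0\rangle|\le CMS\sqrt{L/D}\le CS\sqrt{\chi n/D}.\tag{10}$$

Times $s<S$ are included because a control can be set to zero after time $s$.

**Step 3: restoring the patch.** Let $\zeta_a(s)=\langle v_\omega(s),e_a\rangle$. Patch $a$ adds a term of bounded norm to the vector field, so $\|v_\omega-v^{(a)}_\omega\|\le CS$ by Grönwall's inequality.

In the derivative of $\langle e_a,v_\omega-v_\omega^{(a)}\rangle$, patch $a$ contributes at most $(1+\epsilon_2)(\zeta_a)_+^{q-1}$. The remaining patches contribute at most

$$C\,\|E_{-a}^\top e_a\|\,\|E\|\,\|v_\omega-v_\omega^{(a)}\|\le CS\sqrt{\chi n/D}.$$

Combining this with (10) and $S\le1$, we obtain

$$\zeta_a(s)\le\zeta_*+(1+\epsilon_2)\int_0^s(\zeta_a)_+^{q-1},\qquad \zeta_*=\max_a\langle v^0,e_a\rangle_++CS\sqrt{\chi n/D}.$$

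Comparison with the corresponding scalar equation gives

$$\zeta_a(s)\le\big(\zeta_*^{-p}-(1+\epsilon_2)pS\big)^{-1/p},$$

provided the bracket is positive.

In case (a), $\zeta_*\le2+Cc_1\le3$, and the bracket is at least $4^{-p}$ for small $c_1$. In case (b), $\zeta_*\le1+2\epsilon_2$ once $d/n$ is large, and the bracket is at least $\epsilon/2$ for small $\epsilon_2$. In both cases,

$$\zeta_a(s)\le B-1\quad\text{for every control, every }a\text{ and every }s\le S.\tag{11}$$

**Step 4: returning to gradient descent.** Suppose that all steps before $t$ are quiet and $\lambda\tau(t)\le S$. Put $s_l=\lambda\tau(l)$ and $h_l=s_{l+1}-s_l$. Since $\lambda\tau_*\le S$, we have $h_l\chi\le2/(m\tau_*)$.

Choose the control $\omega_\alpha=\gamma^l_\alpha/\max_{\alpha'}\gamma^l_{\alpha'}$ on $[s_l,s_{l+1})$ for $l<t$, and zero afterwards. This control depends on the data, which is harmless because (11) holds for all controls.

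By (5), recursion (8) is the Euler scheme for $v_\omega$ with an added error of norm at most $Ch_l\Delta\sqrt{\chi n}$ at step $l$. The local Euler error is at most $Ch_l^2\chi M$. The discrete Grönwall inequality and $S\sqrt{\chi n}\le2\sqrt D$ give

$$\|v^t-v_\omega(s_t)\|\le C\sqrt D\Big(\Delta+\frac1{m\tau_*}\Big)\le C\Big(\frac{L^{3/2}}d+\frac{\sqrt{\log m}}m\Big)\le\frac12.$$

Here we used $q\ge3$ and $1/\tau_*\le C\sqrt{(\log m)/d}$.

By (11), $\langle v^t,e_a\rangle\le B$ for all $a$, so step $t$ is quiet. Finally,

$$\|v^t\|\le\|v^0\|+CSM+1\le C\sqrt{D/L},$$

which is the claimed norm bound. ∎

## C Proofs for Section 5.2

The assumptions imply $L\le\frac12\log d\le\Lambda$ and $\Lambda\to\infty$. Set

$$\vartheta=\Lambda^{-2},\qquad \iota=\Lambda n^{-1/2}+m^{-1/2}=o(\vartheta),\qquad \Gamma=E^\top E-I,\qquad \beta=5\sqrt{Pn/D}.$$

Then $\beta\sqrt N\le C/n$ and $\beta N\le Cn^{-1/2}$. For a filter $(j,r)$, call a patch or example *own* if its label is $j$, and *opposite* otherwise. Let $\rho^+$ be the restriction of $\rho$ to own patches. By (4), own coordinates are nonnegative and opposite coordinates are nonpositive.

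Let $Z=\max|z^0_{j,r,a}|$. Let $Z_1$ be the largest value of $z^0_{j,r,a}$ over all filters and their own patches. Call the filter attaining $Z_1$ the *leader*. With probability $1-o(1)$, all of the following hold.

- The type counts are $(1+o(1))n\pi_\alpha$, (G2) holds, and $U_k^0=(1+o(1))\sigma_0\sqrt{2\log m}$.
- $\|\Gamma\|\le\beta$, and the conclusion of Lemma E.3 holds for the patches of each label.
- $Z_1=(1+o(1))\sigma_0R\sqrt{2L}$ and $Z\le2Z_1\le C\sqrt{L/d}$.
- Every filter other than the leader has $z^0_a\le(1-\vartheta)Z_1$ on its own patches.

To verify the last two items, condition on the data and write $z^0_{j,r}=\sigma_0R(E^\top E)^{1/2}x_{j,r}$, with independent standard Gaussian vectors $x_{j,r}\in\mathbb R^N$. With probability $1-o(1)$, all $\|x_{j,r}\|\le2\sqrt N$. Each coordinate of $z^0_{j,r}/(\sigma_0R)$ is then within $C/n$ of the corresponding coordinate of $x_{j,r}$.

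There are $mN$ own coordinates, and their maximum is $(1+o(1))\sqrt{2L}$. By Lemma E.2, the required gap fails with probability $O(\vartheta L+\sqrt L/n)=o(1)$.

The rest of the argument is deterministic.

### C.1 Proof of Lemma 5.3

For a fixed filter, $z=z^0+\rho+\Gamma\rho$. Put $\mathcal E^t=Z+\beta\|\rho^t\|$. This is nondecreasing in $t$, and $|z_a^t-\rho_a^t|\le\mathcal E^t$.

For an opposite patch we have $z_a^t\le\mathcal E^t$. We claim that also $|\rho_a^t|\le\mathcal E^t$. Indeed, this coordinate moves only when $z_a^t>0$. In that case, since $b\le\kappa$,

$$|\rho_a^{t+1}|\le|\rho_a^t|+z_a^t=z_a^t-\rho_a^t\le\mathcal E^t.$$

Thus $\|\rho\|\le\|\rho^+\|+\sqrt N(Z+\beta\|\rho\|)$, which yields

$$\|\rho\|\le2\|\rho^+\|+2\sqrt NZ,\qquad \beta\|\rho\|\le\frac Cn\big(\|\rho^+\|_\infty+Z\big).\tag{12}$$

Let $Q_a=\frac1m\sum_r\rho_{y_{i(a)},r,a}$ and $Q=\max_aQ_a$. By (12) and $\|\rho^+\|\le\|\rho^+\|_1$,

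$$\frac1m\sum_{j,r}\mathcal E_{j,r}\le4Z+2\beta NQ\le\frac{C(1+Q)}{\sqrt n}.$$

It follows that $F_{-y_i}(W,X_i)\le C(1+Q)/\sqrt n$. Since $\sigma(z)\ge z-\kappa$, example $i(a)$ has margin at least $Q_a-\kappa-C(1+Q)/\sqrt n$.

Each $Q_a$ increases by at most $b\,g_{i(a)}\le1$ per step. Only indices with $Q_a\ge Q-1$ can therefore raise the maximum, and their margins are at least $Q/2-C$. Hence $Q^{t+1}\le Q^t+Cbe^{-Q^t/2}$, and so $e^{Q^t/2}\le1+Cbt$.

Since $R^2\le R\sqrt d\le1/\sigma_0$, we get $Q^t\le5\nu\Lambda$ on the stated time interval. Now

$$\sum_{j,r}\|\rho^+_{j,r}\|^2\le\sum_a(mQ_a)^2\le Nm^2Q^2,$$

and (12) proves the first claim. We have also shown that

$$\frac1m\sum_{j,r}\mathcal E_{j,r}=O(\iota),\qquad F_{-y_i}(W,X_i)=O(\iota),\qquad g_i\le\frac{1+O(\iota)}2.\tag{13}$$

In particular $G_k\le Ce^{-A_k}$. As in Step 1 of Appendix B.1, this gives $e^{A_k^t}\le C(1+\eta t)$. Hence $\sum_r(u_{r,k})_+\le m(A_k+\kappa)\le Cm\Lambda$. All other coordinates of $W\Pi$ are bounded by their initial magnitudes. This proves the second claim. ∎

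### C.2 Proof of Lemma 5.4

Define

$$t_*=2H(Z_1)/b,\qquad t_1=\lceil(1+\vartheta/4)t_*\rceil,\qquad t_2=\lfloor(1+\vartheta/2)t_*\rfloor.$$

Then $t_2=(1+o(1))(R_c/R)^qT_*\le T_*/(1+\epsilon)$. Also $\eta T_*\le\sigma_0^{-q}$, so (12) and (13) hold up to time $t_2$. Note that $H(Z_1)\ge c\sqrt{d/L}\ge m$.

**Step 1: only the leader can become large by time $t_2$.** By (13), $\Theta_k(t_2)\le(1+o(1))H_0/(1+\epsilon)$. Lemma E.1 then gives $U_k^{t_2}\le C\sigma_0\sqrt{\log m}$.

For a filter other than the leader, put $Y^t=(1-\vartheta)Z_1+\|\rho^{+,t}\|_\infty$. By (12), its own patches satisfy $z_a\le(1+C/n)Y$. By (13),

$$Y^{t+1}\le Y^t+(1+O(\iota))\tfrac b2\,\sigma'(Y^t).$$

For $t\le t_2$, Lemma E.1 gives

$$\Psi(Y^t)\le\big[-(1+\vartheta)+(1+O(\iota))(1+\vartheta/2)\big]H(Z_1)\le-\tfrac\vartheta4H(Z_1).$$

Hence $Y^t\le4Z_1/\vartheta=O(\iota)$.

From now on, $z$ and $\rho$ refer to the leader. For its own examples and all $t\le t_2$,

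$$y_if(W^t,X_i)\le\frac1m\sum_{a:\,i(a)=i}(z_a^t)_++O(\iota).\tag{14}$$

**Step 2: the leader becomes large by time $t_1$.** Now put $Y^t=\max_{a\text{ own}}(z_a^0+\rho_a^t)$, so that $Y^t\ge Y^0=Z_1$. By (12), all own patches have $z_a\le2Y$, and the maximizing patch has $z_a\ge(1-C/n)Y$.

While $Y\le\sqrt m$, inequality (14) gives $g_i\ge(1-O(\iota))/2$ for own examples. Thus

$$Y^{t+1}\ge Y^t+(1-O(\iota))\tfrac b2\,\sigma'(Y^t).$$

If $Y^{t_1}\le\sqrt m$, Lemma E.1 would give

$$(1-O(\iota))(1+\vartheta/4)H(Z_1)\le H(Z_1)+\sqrt m.$$

This is impossible, because $\sqrt m\le\iota H(Z_1)$ and $\iota=o(\vartheta)$. For $t\ge t_1$ we therefore have

$$\theta^t:=\frac{\|\rho^t\|}{\sqrt D}\ge\theta_0:=\frac{\sqrt m}{2\sqrt D},\qquad \frac Z{\theta_0}\le C\sqrt{\frac Lm}=o(\vartheta).\tag{15}$$

**Step 3: the leader activates linearly many patches.** Fix $t\in[t_1,t_2]$, and let $J$ be the set of own patches with $z_a\ge\theta/10$. We claim that $|J|>c_3n$, where $c_3=c_3(P)$ is the constant in Lemma E.3.

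Suppose not. Note that $\beta\|\rho\|=5\sqrt{Pn}\,\theta$. Own patches outside $J$ satisfy $0\le\rho_a\le\theta/10+\mathcal E$, and opposite patches satisfy $|\rho_a|\le\mathcal E$. Hence $|\rho_a|\le2\beta\|\rho\|$ outside $J$, and so

$$\|\rho_{J^c}\|\le C\|\rho\|/n,\qquad \|\Gamma\rho_{J^c}\|=o(\theta),\qquad \|E\rho_J\|=(1+o(1))\|\rho\|.$$

Apply Lemma E.3 to the direction of $E\rho_J$. It provides an own patch $a\notin J$ with $\langle e_a,E\rho_J\rangle\ge(1/4-o(1))\theta$. Since $\rho_a\ge0$,

$$z_a=z_a^0+\langle e_a,E\rho_J\rangle+\rho_a+(\Gamma\rho_{J^c})_a\ge(1/4-o(1))\theta.$$

This contradicts $a\notin J$ and proves the claim.

The patches in $J$ belong to at least $c_3n/P$ examples. Put $c_4=c_3/(2P)$. Since $\|\Gamma\rho\|\le5\sqrt{Pn}\,\theta$ and $Z\le\theta$, at most $c_4n$ patches have $|z_a-\rho_a|>C_P\theta$, for a suitable $C_P$.

Call an own example *active* at time $t$ if it has a patch in $J$ and contains none of these exceptional patches. At least $c_4n$ examples are active at each time.

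Let $Y_i=\theta_0+\sum_{a:\,i(a)=i}\rho_a$. An active example satisfies

$$\max_{a:\,i(a)=i}z_a\ge\max\Big\{\frac\theta{10},\ \frac{Y_i-\theta_0}P-C_P\theta\Big\}\ge cY_i.$$

**Step 4: frequently active examples are memorized.** By (13) and (14), own examples satisfy $g_i\ge ce^{-Y_i/m}$. Each $Y_i$ is nondecreasing, and whenever $i$ is active,

$$Y_i^{t+1}\ge Y_i^t+c\,b\,e^{-Y_i^t/m}\sigma'(Y_i^t).$$

The right side is at most $2Y_i^t$, and $\sigma'(2y)\le2^{q-1}\sigma'(y)$. Each active step therefore increases $\Phi(Y_i)$ by at least $cb$, where

$$\Phi(y)=\int_{\theta_0}^y\frac{e^{x/m}}{\sigma'(x)}\,dx\le2H(\theta_0)+me^{y/m}.$$

By averaging, at least $c_4n/2$ examples are active during at least a fraction $c_4/2$ of the steps in $[t_1,t_2)$. For each of them,

$$\Phi(Y_i^{t_2})\ge cb(t_2-t_1)\ge c\,\vartheta H(Z_1).$$

By (15), $H(\theta_0)=o(\vartheta H(Z_1))$. Hence $Y_i^{t_2}\ge m\log\big(c\vartheta H(Z_1)/m\big)$.

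Finally, $m\le d^{1/4}\le(\sigma_0R)^{-1/2}$ and $(\sigma_0R)^2\le\sigma_0$. These give $H(Z_1)/m\ge c\,\sigma_0^{-1/4}L^{-1/2}$. Therefore

$$Y_i^{t_2}-\theta_0\ge m\big(\Lambda/4-O(\log\Lambda)\big)\ge m\Lambda/5.\qquad∎$$

## D Proof of Proposition 3.3

Work on (G1), (G2) and the event of Lemma 5.2 in case (a). That lemma applies because $\lambda\tau_*\chi=o(1)$. For $u^0_{r,k}>0$, recursion (3) and Lemma E.1 give

$$(1-C/m)\Theta_k(t)-H(u^0_{r,k})\le u_{r,k}^t\le u_{r,k}^0+\Theta_k(t).\tag{16}$$

With probability $1-o(1)$, for each $k$ at least $m/10$ filters have $u^0_{r,k}\ge\sigma_0$.

Suppose that all steps before some $t\le T$ are quiet. Step 1 of Appendix B.1 gives $A_k^t\le C\log(\eta T)$. By (16), $\Theta_k(t)\le C\log(\eta T)$ as well. By (6),

$$\lambda\tau(t)\chi\le\frac{CxR^qL^{p/2}}{n\wedge d}=o(1).$$

Lemma 5.2 and induction now show that all steps up to $T$ are quiet, and that $\|W^T\Pi^\perp\|_F\le C\sqrt m$. Step 2 of Appendix B.1 gives $T_1\le CT_*$.

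The increment of $A_k$ is always at most $(\eta/m)G_k$, and it is at least $(\eta/m^2)G_k$ after $T_1$. The calculation in Step 5 of Appendix B.1, applied to $A_k$, yields

$$c(\hat T-\hat T_1)^{1/\underline s}\le e^{A_k^T}\le Cm\big(1+\hat T_1+\hat T^{1/\underline s}\big).$$

Both $\log m$ and $\log(\eta T_*)$ are $O(\sigma_0^{-p})=o(\log(\eta T))$. Thus $A_k^T=(1+o(1))\log(\eta T)/\underline s$. In particular, $\Theta_k(T)\ge A_k^T-1\ge cx\sigma_0^{-p}$.

By (16), the ratios $u^T_{r,k}/\Theta_k(T)$ are bounded. They equal $\mathbf 1\{u^0_{r,k}>0\}+o(1)$ uniformly, except possibly when $0<u^0_{r,k}<x^{-1/(2p)}\sigma_0$. With probability $1-o(1)$ there are only $o(m)$ such filters. The law of large numbers gives $A_k^T=(1/2+o(1))\Theta_k(T)$, so all the $\Theta_k(T)$ are asymptotically equal.

The initial signs are independent and uniform. Hence the Gram matrix of the $2K$ vectors $W^T\mu_k$, divided by $m\Theta_1(T)^2/4$, converges to a block-diagonal matrix with two blocks $I_K+\mathbf 1\mathbf 1^\top$. This matrix has trace $4K$ and norm $K+1$. The part $W^T\Pi^\perp$ is negligible on this scale. ∎

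## E Technical lemmas

**Lemma E.1.** Let $u^0>0$ and $u^{t+1}=u^t+b_t\sigma'(u^t)$, where $0\le b_t\le\bar b$. Put $\Theta=\sum_{t<T}b_t$. Then

$$\Theta-(q-1)\bar b\log\frac{u^T}{u^0}\le\Psi(u^T)-\Psi(u^0)\le\Theta,\qquad \log\frac{u^T}{u^0}\le\frac\Theta\kappa.$$

A sequence satisfying the recursion with $\le$ or $\ge$ is bounded above or below, respectively, by the exact solution.

*Proof.* Since $\Psi'=1/\sigma'$ is nonincreasing, the increment of $\Psi$ lies between $b_t\sigma'(u^t)/\sigma'(u^{t+1})$ and $b_t$. Moreover,

$$\frac{\sigma'(u^t)}{\sigma'(u^{t+1})}\ge\Big(\frac{u^t}{u^{t+1}}\Big)^{q-1}\ge1-(q-1)\log\frac{u^{t+1}}{u^t}.$$

Summing proves the first claim. The second follows from $\sigma'(u)\le u/\kappa$. The comparison holds because $u\mapsto u+b_t\sigma'(u)$ is increasing. ∎

**Lemma E.2.** Let $X_{(1)}>X_{(2)}$ be the two largest of $M\ge2$ independent standard Gaussians. For $0<h\le1$,

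$$\mathbb P(X_{(1)}-X_{(2)}\le h)\le Ch\sqrt{\log M}.$$

*Proof.* Given $X_{(2)}=x$, the maximum is a standard Gaussian conditioned to exceed $x$. The Gaussian hazard rate at $z$ is at most $1+z_+$. The conditional probability is thus at most $h(2+x_+)$. Finally, $\mathbb E(X_{(2)})_+\le C\sqrt{\log M}$. ∎

**Lemma E.3.** Let $e_1,\dots,e_N$ be independent $N(0,I_D/D)$ vectors, with $N\le Pn$. Fix $\mathcal I\subset[N]$ with $|\mathcal I|\ge n/3$. There is $c_3=c_3(P)>0$ such that, for large $n$, the following holds with probability at least $1-e^{-cn}$. For every $J\subset[N]$ with $|J|\le c_3n$ and every unit vector $v\in\operatorname{span}\{e_a:a\in J\}$, some $a\in\mathcal I\setminus J$ satisfies $\langle v,e_a\rangle\ge1/(4\sqrt D)$.

*Proof.* Take $c_3\le1/12$. Fix $J$, condition on its vectors, and select $\lceil n/4\rceil$ indices in $\mathcal I\setminus J$. In an orthonormal basis of the span, the map $v\mapsto(\sqrt D\langle v,e_a\rangle)_a$ is a standard Gaussian matrix. Its norm is at most $3\sqrt n$, except with probability $2e^{-n/2}$.

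For a fixed unit vector $v$, each coordinate exceeds $1/2$ independently with probability greater than $0.3$. By Hoeffding's inequality, at least $n/20$ coordinates do so, except with probability $e^{-c'n}$ for an absolute constant $c'$.

Apply this to a $1/100$-net of the unit sphere of the span, of size at most $300^{c_3n}$. Passing from a net point to a vector within distance $1/100$ changes at most $16(0.03)^2n<n/20$ coordinates by more than $1/4$. Some coordinate thus remains at least $1/4$.

There are at most $(eP/c_3)^{c_3n}$ sets $J$. A union bound finishes the proof when $c_3$ is small. ∎

**Lemma E.4 (cited results).**

(i) (Vershynin, 2012, Corollary 5.35.) Let $d_1\ge d_2$. With probability at least $1-2e^{-x^2/2}$, all singular values of a $d_1\times d_2$ standard Gaussian matrix lie within $\sqrt{d_2}+x$ of $\sqrt{d_1}$.

(ii) (Dudley's inequality; Vershynin, 2018, Theorem 8.1.6.) Let $(X_\omega)$ be a separable centered Gaussian process whose increments have standard deviation at most $A\operatorname{dist}(\omega,\omega')$. Let $\mathcal N(\varrho)$ be the covering number of the index set at radius $\varrho$, and let $\operatorname{diam}$ be its diameter. With probability at least $1-2e^{-x^2}$,

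$$\sup_{\omega,\omega'}|X_\omega-X_{\omega'}|\le CA\Big(\int_0^\infty\sqrt{\log\mathcal N(\varrho)}\,d\varrho+x\operatorname{diam}\Big).$$
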